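# Dimension-Free Bias of the Geometric Median Almost Characterizes Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minsker and Strawn showed that, for large classes of distributions in Euclidean space, the distance between the mean and the geometric median is bounded by a multiple of the largest directional standard deviation, whatever the dimension. This led them to an improved bound for the geometric median of means. We show that their improvement is essentially confined to Hilbert space. Our results are (a) a rigidity theorem: if such a bias bound holds in a Banach space for all linear images of independent factors with bounded densities and fourth moments, then every $d$-dimensional subspace is within distance $\exp(O(\log^* d))$ of Euclidean space; (b) an exact version for spaces with a symmetric basis and for unitarily invariant norms, where the bound holds in some equivalent norm if and only if the space is isomorphic to a Hilbert space; (c) a lower bound in high-dimensional $\ell_p$, $p\neq2$, showing that Minsker's original deviation bound for finite-variance distributions is sharp however the number of blocks is chosen.

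**Key words.** geometric median, median of means, type and cotype

## 1. Introduction

A geometric median of a random vector $Y$ in a normed space $X$ is a minimizer of $z\mapsto\mathbb E\|Y-z\|$. The definition requires only a norm, and Kemperman [7] developed its theory in Banach spaces. Its main use in mean estimation is equally general. One splits i.i.d. copies $Y_1,\dots,Y_N$ of $Y$ into $k$ blocks and computes the geometric median $\widehat\mu_N$ of the block averages. This is the geometric median of means (MOM) estimator of $\mu=\mathbb EY$.

Its accuracy is described by a strong and a weak parameter,
$$
S(Y)=\sup_{j\ge1}\ \mathbb E^{1/2}\Big\|\frac1{\sqrt j}\sum_{i=1}^j(Y_i-\mu)\Big\|^2,\qquad
\sigma(Y)=\sup_{\|f\|_{X^*}\le1}\operatorname{Var}^{1/2}f(Y).
$$
In Euclidean space, $S^2(Y)$ is the trace of the covariance matrix and $\sigma^2(Y)$ is its largest eigenvalue. Theorem 3.1 of Minsker [12] implies that in every separable reflexive Banach space, for $1\le t\le cN$ and a suitable $k\asymp t$,
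$$
\|\widehat\mu_N-\mu\|\le C\,S(Y)\sqrt{t/N}\tag{1.1}
$$
with probability at least $1-e^{-t}$.

Minsker and Strawn [13, Theorem 2.1] obtained a much better bound in Euclidean space. For three classes of heavy-tailed distributions and all $k_0\le k\le N/2$,
$$
\|\widehat\mu_N-\mu\|\le C\Big(\frac{S(Y)}{\sqrt N}+\sigma(Y)\sqrt{\frac kN}\Big)\tag{1.2}
$$
with probability at least $1-e^{-\sqrt k}$. Here the confidence level affects only the weak term. The key ingredient is a dimension-free bound on the bias [13, Theorem 3.3 and Lemma 3.5]: when $Y$ is a linear image of independent factors with bounded densities, its geometric median $m_Y$ satisfies
$$
\|m_Y-\mu\|\le K\sigma(Y).\tag{1.3}
$$

Both (1.2) and (1.3) make sense in every norm. Moreover, Lugosi and Mendelson [10] constructed other estimators for which the confidence level affects only the weak term in any norm. Yet the guarantees we know for the geometric MOM in general Banach spaces [12, 15] involve only strong parameters. We ask in which spaces the improvement (1.2) is available.

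### 1.1. Bounds for the bias

In every normed space,
$$\|m_Y-\mu\|\le\mathbb E\|Y-m_Y\|\le\mathbb E\|Y-\mu\|.$$
Suppose that this trivial bound can be improved, for independent factors, by some positive power of the ratio $\sigma(Y)/\mathbb E\|Y-\mu\|$. We prove that all $d$-dimensional subspaces are then within Banach–Mazur distance $\exp(O(\log^*d))$ of $\ell_2^d$. Here $\log^*d$ is the number of times the logarithm must be applied to $d$ to reach a value at most $1$. The same conclusion follows from (1.2). For symmetric and unitarily invariant norms, the distance is bounded by a constant.

Several *exact* properties of means and medians are known to characterize inner product spaces. Examples include the mean minimizing the expected squared distance (Chelidze [3]) and the convex hull of three points containing one of their medians in dimension at least three (Benítez, Fernández and Soriano [2]; see also Pakhrou [14]). Closest in spirit is the theorem of Franchetti and Semenov [5], which singles out $L_2$ among rearrangement invariant spaces by the contractivity of centering. These isometric arguments do not apply to (1.3), which carries no information when $\sigma(Y)$ and $\mathbb E\|Y-\mu\|$ are comparable, and thus none about subspaces of bounded dimension.

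Our conclusion has the same form as a theorem of Johnson and Naor [6], who proved the bound $2^{2^{O(\log^*d)}}$ for spaces satisfying the Johnson–Lindenstrauss lemma. We borrow their overall scheme of passing to logarithmic dimension, iterating, and applying Kwapień's theorem. Our hypothesis provides no dimension-reducing map, so most of the work lies in deriving the reduction from the bias bound.

### 1.2. Bounds for the deviations

A large bias at one block size leaves open the possibility of choosing the blocks differently. We rule this out in $\ell_p$, $p\ne2$: for every $k$, the rate (1.1) is attained by distributions with arbitrarily small $\sigma(Y)/S(Y)$.

The closest earlier result is due to Aden-Ali et al. [1, Theorem 1.4]. They proved a lower bound of order $\sqrt{dt/(N\log t)}$ for the Euclidean error of the coordinate-wise MOM, which is the geometric MOM of the $\ell_1$ norm. Like them, we treat few and many blocks separately. Our bound covers every $p\neq2$, measures the error in the norm that defines the median, and loses no logarithm.

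### 1.3. Organization

Section 2 states the results. Section 3 shows that a bias bound makes Gaussian averages stable under random subsampling, and deduces the two rigidity theorems. Section 4 proves the lower bound in $\ell_p$.

## 2. Main results

All spaces are real. Given $1\le k\le N$, let $\bar Y_1,\dots,\bar Y_k$ be the averages over disjoint blocks of size $n=\lfloor N/k\rfloor$. In a finite-dimensional space, $\widehat\mu_N$ denotes any measurable minimizer of $z\mapsto\sum_j\|\bar Y_j-z\|$. The triangle inequality gives
$$
\|\widehat\mu_N\|\ge\frac1k\sum_{j=1}^k\big(\|\bar Y_j\|-\|\bar Y_j-z\|\big)\quad\text{for every }z.\tag{2.1}
$$
For a centered random vector $Z$, put
$$
\operatorname{gap}(Z)=\mathbb E\|Z\|-\inf_{z\in X}\mathbb E\|Z-z\|.
$$
Every geometric median of $Z$ has norm at least $\operatorname{gap}(Z)$. Working with the gap weakens our hypotheses and avoids questions of existence and uniqueness.

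Let $\mathcal P(X)$ consist of all finite sums $Y=\sum_i\eta_ix_i$, where $x_i\in X$ and the $\eta_i$ are independent, centered, of unit variance, with densities bounded by $1$ and $\mathbb E\eta_i^4\le9$. In Euclidean space this is the class $\mathcal P_1$ of [13] with fixed numerical parameters.

**Definition 2.1.** Let $n\in\mathbb N$, $K\geq1$ and $0<\alpha\le1$. A Banach space $X$ has *property* $\mathrm B(n,K,\alpha)$ if, for every $Y\in\mathcal P(X)$, the normalized block sum $Z=n^{-1/2}(Y_1+\dots+Y_n)$ satisfies
$$
\operatorname{gap}(Z)\le K\,\sigma(Z)^\alpha\,(\mathbb E\|Z\|)^{1-\alpha}.
$$

Inequality (1.3) on $\mathcal P(X)$ implies $\mathrm B(1,K,1)$. The case $\alpha=0$ would hold in every space.

**Theorem 2.2.** *Suppose that $X$ has property $\mathrm B(n,K,\alpha)$. There is $A=A(n,K,\alpha)$ such that every $d$-dimensional subspace $E\subseteq X$ satisfies*
$$
d_{\mathrm{BM}}(E,\ell_2^d)\le A^{1+\log^*d}.
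$$

**Corollary 2.3.** *Let $\dim X=d$, and fix $n$ and $K\ge1$. Suppose that for every $Y\in\mathcal P(X)$ there is a sequence $\omega_k\to0$ such that, for $N=nk$ and all large $k$,*
$$
\mathbb P\Big(\|\widehat\mu_N-\mu\|\le\omega_k+K\sigma(Y)\sqrt{k/N}\Big)\ge\tfrac12 .
$$
*Then $d_{\mathrm{BM}}(X,\ell_2^d)\le A^{1+\log^*d}$, where $A$ depends only on $n$ and $K$.*

Taking $n=2$ shows that (1.2) forces this conclusion, whatever strong parameter is used in its first term.

**Remark 2.4.** We comment on the hypothesis and the conclusion.

1. Hilbert spaces have property $\mathrm B(n,4,1)$ for every $n$. Indeed, let $W=Z-z$, and let $\Sigma$ be the covariance operator of $Z$. The coordinates of $Z$ have fourth moments at most $9$, so
$$\operatorname{Var}\|W\|^2\le16\operatorname{tr}\Sigma^2+8\|\Sigma\|\|z\|^2\le16\sigma^2(Z)\,\mathbb E\|W\|^2.$$
Hence $\mathbb E\|W\|\ge\mathbb E^{1/2}\|W\|^2-4\sigma(Z)\ge\mathbb E\|Z\|-4\sigma(Z)$.

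2. No isometric conclusion is possible. The gap is additive over $\ell_1$-sums, so $\ell_2\oplus_1\ell_2$ has property $\mathrm B(n,8,1)$.

3. Let $X_d$ be any $d$-dimensional spaces whose distance to $\ell_2^d$ grows at least as fast as some fixed iterate of the logarithm, for instance $\log\log\log d$. By Theorem 2.2, for every $n,K,\alpha$ and all large $d$, there is $Y\in\mathcal P(X_d)$ such that every median of $Z$ has norm greater than $K\sigma(Z)^\alpha(\mathbb E\|Z\|)^{1-\alpha}$.

4. We do not know whether the dependence on $\log^*d$ can be removed in general. For the Johnson–Lindenstrauss property it cannot be removed entirely [6].

The dependence on $d$ does disappear when a space contains many unconditionally placed copies of its subspaces. Call $X$ *replicating* if there are $D\ge1$ and an increasing sequence of finite-dimensional subspaces with dense union, with the following property. For each subspace $E$ in the sequence and each $m$, there are linear maps $U_1,\dots,U_m:E\to X$ such that
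$$
D^{-1}\|x\|\le\|U_jx\|\le D\|x\|,\qquad\Big\|\sum_j\pm U_jx_j\Big\|\le D\Big\|\sum_jU_jx_j\Big\|
$$
for all $x,x_j\in E$ and all signs. This notion is invariant under isomorphisms. Spaces with a symmetric basis are replicating, by using disjoint blocks of coordinates. So is the completion of the finite matrices in any unitarily invariant norm, by using diagonal blocks.

**Theorem 2.5.** *A replicating Banach space admits an equivalent norm with property $\mathrm B(n,K,\alpha)$, for some $n,K,\alpha$, if and only if it is isomorphic to a Hilbert space.*

Our last result allows an arbitrary number of blocks.

**Theorem 2.6.** *Let $1\le p<\infty$, $p\ne2$. There are $c_p,t_p>0$ with the following property. For all $N\geq1$ and $t\ge t_p$, all sufficiently large $d$, and every $1\le k\le N$, there is a random vector $Y$ in $\ell_p^d$ with*
$$S(Y)\le1,\qquad\sigma(Y)\le d^{-1/\max(p,2)},$$
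*for which the geometric MOM in the $\ell_p$ norm satisfies*
$$
\mathbb P\Big(\|\widehat\mu_N-\mu\|_p\ge c_p\sqrt{\max(k,t)/N}\Big)\ge e^{-t}.
$$

Thus (1.1) is sharp in $\ell_p$. In particular, no bound of the form $C\big(S(Y)+h(t)\sigma(Y)\big)/\sqrt N$ holds for all finite-variance distributions in all dimensions, for any function $h$.

The proof of Theorem 2.2 has three steps. First, we apply property B conditionally, with a random shift that turns the bias bound into a comparison between Gaussian vectors with different covariances. Second, we iterate this comparison to show that a Gaussian sum of vectors behaves as it would in Hilbert space, up to an error proportional to its weak parameter. Third, we make this error small by removing polylogarithmically many directions, and recurse on the removed part.

## 3. Rigidity of the bias bound

From Section 3.2 onward in this section, $X$ has property $\mathrm B(n,K,\alpha)$. The letter $A$ denotes constants that depend only on $n,K,\alpha$ and may change from line to line, and $\asymp$ means equivalence up to such constants.

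### 3.1. Preliminaries: Gaussian averages and cotype

We identify a list $x_1,\dots,x_r\in X$ with the operator $u:\ell_2^r\to X$ given by $ue_i=x_i$, and call the $x_i$ its columns. Let $g_i$ be independent standard Gaussian variables and $\varepsilon_i$ independent random signs. Set
$$
\Phi(u)=\mathbb E\Big\|\sum_ig_ix_i\Big\|,\qquad s(u)=\Big(\sum_i\|x_i\|^2\Big)^{1/2}.
$$
Both are norms in $u$. The operator norm
$$\|u\|=\sup_{\|f\|\le1}\Big(\sum_if(x_i)^2\Big)^{1/2}$$
is the weak parameter of $\sum_i\eta_ix_i$ for any uncorrelated $\eta_i$ of unit variance. For weights $w_i\ge0$, let $u_w$ have columns $\sqrt{w_i}\,x_i$.

The quantities $\Phi(u)$ and $\|u\|$ are monotone functions of the covariance $\sum_ix_i\otimes x_i$. We will also use the standard inequalities
$$
\|u\|\le s(u),\qquad\|u\|\le2\Phi(u),\qquad\Phi(uV)\le\|V\|\Phi(u),\qquad\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|\le\sqrt{\pi/2}\,\Phi(u).
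$$

**Theorem 3.1** (Maurey and Pisier [11]; see [9, Section 9.2]). *Suppose that a Banach space contains no $(1+\delta)$-isomorphic copy of $\ell_\infty^m$. There are $q\in[2,\infty)$ and $C_0$, depending only on $m$ and $\delta$, such that for all vectors $x_i$ and all i.i.d. symmetric real variables $\xi_i$,*
$$
\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le C_0\,\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|,\tag{3.1}
$$
$$
\mathbb E\Big\|\sum_i\xi_ix_i\Big\|\le C_0\|\xi_1\|_{L_{2q}}\,\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|.\tag{3.2}
$$

The uniformity of the constants comes from the usual proof by submultiplicativity. The next theorem is stated with first Gaussian moments, which changes only the absolute constant.

**Theorem 3.2** (Kwapień [8]). *Suppose that $\Phi(u)\le Ts(u)$ and $s(u)\le T'\Phi(u)$ for all $u$ with values in a Banach space $E$. Then $E$ is isomorphic to a Hilbert space, at distance at most $CTT'$, where $C$ is an absolute constant.*

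We also use Carathéodory's theorem for cones, in the manner of Figiel, Lindenstrauss and Milman [4]: a finite sum of vectors in $\mathbb R^M$ is a nonnegative linear combination of at most $M$ of its terms.

### 3.2. Skewed factors and finite cotype

Let $\gamma_j$ be the sum of $j$ independent standard exponential variables minus $j$, so that $\gamma_0=0$. The variable $\gamma_1$ is an admissible factor for $\mathcal P(X)$.

**Lemma 3.3.** *Let $j\ge1$ and $1\le p<\infty$, $p\ne2$. The function*
$$\psi_j(c)=\|\gamma_j\|_{L_p}-\|\gamma_j-c\|_{L_p}$$
*has a nonzero derivative at $0$, with the sign of $p-2$.*

*Proof.* The derivative is a positive multiple of $\mathbb E|\gamma_j|^{p-1}\operatorname{sgn}\gamma_j$. Let $\varphi$ be the density of $\gamma_j$. For $0<v<j$,
$$
\log\frac{\varphi(v)}{\varphi(-v)}=(j-1)\log\frac{j+v}{j-v}-2v .
$$
The right side is convex and vanishes at $0$ with negative slope. For $v>j$, we have $\varphi(-v)=0<\varphi(v)$. Hence $\varphi(v)-\varphi(-v)$ is negative on some interval $(0,v_0)$ and positive on $(v_0,\infty)$. Since $\mathbb E\gamma_j=0$,
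$$
\mathbb E|\gamma_j|^{p-1}\operatorname{sgn}\gamma_j=\int_0^\infty\big(v^{p-2}-v_0^{p-2}\big)\,v\,\big(\varphi(v)-\varphi(-v)\big)\,dv.
$$
The integrand has the sign of $p-2$. ∎

**Lemma 3.4.** *The space $X$ satisfies (3.1) and (3.2), with $q$ and $C_0$ depending only on $n,K,\alpha$.*

*Proof.* By Lemma 3.3 with $p=1$, there are $c\in\mathbb R$ and $\delta\in(0,1)$, depending only on $n$, such that
$$(1+\delta)\,\mathbb E|\gamma_n-c|\le\mathbb E|\gamma_n|-\delta.$$
Suppose that $x_1,\dots,x_m\in X$ satisfy $\|b\|_1\le\|\sum_ib_ix_i\|\le(1+\delta)\|b\|_1$ for all $b\in\mathbb R^m$. Take $Y=\sum_i\eta_ix_i$ with factors distributed as $\gamma_1$. Using the point $z=cn^{-1/2}\sum_ix_i$, we obtain
$$
\operatorname{gap}(Z)\ge\delta m/\sqrt n,\qquad\sigma(Z)\le2\sqrt m,\qquad\mathbb E\|Z\|\le2m .
$$
Property B now gives $m^{\alpha/2}\le2K\sqrt n/\delta$. Since $\ell_1^m$ embeds isometrically in $\ell_\infty^{2^m}$, Theorem 3.1 applies. ∎

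### 3.3. From the bias bound to random subsampling

The following lemma contains the main idea. We write a Gaussian mixture so that, given an auxiliary Gaussian vector $\zeta$, it is a block sum from $\mathcal P(X)$. A shift depending on $\zeta$ is then admissible in property B. Unconditionally, this shift changes the variances of the mixture.

**Lemma 3.5.** *Let $\tau_i$ be independent averages of $n$ random signs, and let $\beta_i\in[0,1/2]$. Then*
$$
\big|\mathbb E\,\Phi(u_{1+\beta\tau})-\Phi(u)\big|\le A\|u\|^{\alpha/4}\Phi(u)^{1-\alpha/4},
$$
*where $1+\beta\tau$ is the weight vector $(1+\beta_i\tau_i)_i$.*

*Proof.* Normalize $\Phi(u)=1$. The left side is at most $1$, so we may assume that $a:=\|u\|^{\alpha/4}\le1$. For $\theta\in[0,1]$, define
$$
V_i(\theta)=1+\theta\beta_i\tau_i+a^2\beta_i^2\tau_i^2\in[\tfrac12,2],\qquad H(\theta)=\mathbb E\,\Phi(u_{V(\theta)})\le2 .
$$
Let $\zeta=(\zeta_i)$ be a standard Gaussian vector independent of $\tau$ and $g$, and put
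$$
Z=\sum_i\Big(a\beta_i\tau_i\zeta_i+\sqrt{1+\theta\beta_i\tau_i}\;g_i\Big)x_i .
$$
Conditioning on $\tau$ shows that $\mathbb E\|Z\|=H(\theta)$.

Define $Z'$ in the same way, with $\zeta_i'=\zeta_i\mathbf 1\{|\zeta_i|\le1/a\}$ in place of $\zeta_i$. Since $|\zeta_i-\zeta_i'|\le a^4|\zeta_i|^5$, inequality (3.2) and the contraction principle give
$$
\mathbb E\|Z-Z'\|\le Aa^4.\tag{3.3}
$$

Now condition on $\zeta$. The $i$th coefficient of $Z'$ is distributed as $n^{-1/2}$ times the sum of $n$ independent copies of
$$
b_i\varepsilon+\sqrt{1+\theta\beta_i\varepsilon}\;g,\qquad b_i=a\beta_i\zeta_i'/\sqrt n\in[-\tfrac12,\tfrac12],
$$
where $\varepsilon$ is a random sign and $g$ is an independent standard Gaussian variable. This variable is centered and has variance in $[1,5/4]$. Its density is at most $\pi^{-1/2}$, and its fourth moment is at most $b_i^4+6b_i^2+15/4<9$. After standardization it is therefore an admissible factor.

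Thus, given $\zeta$, the vector $Z'$ is a normalized block sum from $\mathcal P(X)$ with weak parameter at most $2\|u\|$. Apply property B with the point $z=-h\,u\zeta$, where $h\in\mathbb R$, and integrate over $\zeta$. Jensen's inequality, (3.3) and the identity $\|u\|^\alpha=a^4$ yield
$$
H(\theta)\le\mathbb E\|Z+h\,u\zeta\|+Aa^4.\tag{3.4}
$$

Given $\tau$, the coefficients of $Z+h\,u\zeta$ are independent centered Gaussian variables with variances
$$
(a\beta_i\tau_i+h)^2+1+\theta\beta_i\tau_i=V_i(\theta+2ah)+h^2.
$$
If $\theta'=\theta+2ah$ lies in $[0,1]$, these variances are at most $(1+2h^2)V_i(\theta')$. The expectation in (3.4) is then at most $(1+h^2)H(\theta')$.

Both signs of $h$ are allowed. Taking $|h|\le a^2$, we conclude that
$$
|H(\theta)-H(\theta')|\le Aa^4\quad\text{whenever }|\theta-\theta'|\le2a^3 .
$$
Summing over at most $2a^{-3}$ steps gives $|H(1)-H(0)|\le Aa$. Finally,
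$$1+\theta\beta_i\tau_i\le V_i(\theta)\le(1+a^2)(1+\theta\beta_i\tau_i),$$
so $H(0)$ is within $2a^2$ of $\Phi(u)$, and $H(1)$ is within $2a^2$ of $\mathbb E\Phi(u_{1+\beta\tau})$. ∎

Repeated reweighting allows us to discard half of the columns. Put $\kappa=\alpha/(16q)$.

**Lemma 3.6.** *Let $\delta_i$ be independent Bernoulli variables with parameter $1/2$. Then*
$$
\big|\sqrt2\,\mathbb E\,\Phi(u_\delta)-\Phi(u)\big|\le A\|u\|^\kappa\Phi(u)^{1-\kappa}.
$$

*Proof.* As before, assume that $\Phi(u)=1$ and $\|u\|\le1$. Independently in each coordinate, run the martingale
$$
w^{(0)}=1,\qquad w^{(j+1)}=w^{(j)}\Big(1+\frac{2-w^{(j)}}4\,\tau^{(j)}\Big),
$$
where the $\tau^{(j)}$ are independent averages of $n$ signs. It takes values in $[0,2]$.

Let $d_j=\mathbb E\,w^{(j)}(2-w^{(j)})$. Since $\mathbb E(\tau^{(j)})^2=1/n$, Jensen's inequality gives $d_{j+1}\le d_j-d_j^2/(16n)$, and hence $d_j\le16n/j$. The limit $w^{(\infty)}$ therefore takes only the values $0$ and $2$, each with probability $1/2$. Moreover,
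$$\mathbb E\big(w^{(\infty)}-w^{(j)}\big)^2=2-\mathbb E\big(w^{(j)}\big)^2=d_j.$$

Applying Lemma 3.5 conditionally at each step, we get
$$
\big|\mathbb E\,\Phi(u_{w^{(j)}})-\Phi(u)\big|\le Aj\|u\|^{\alpha/4}.
$$
Next, apply (3.2) to $\xi_i=\big(\sqrt{w_i^{(j)}}-\sqrt{w_i^{(\infty)}}\,\big)g_i$. We have $\mathbb E|\xi_i|^{2q}\le A\,\mathbb E|w^{(j)}-w^{(\infty)}|^q\le Ad_j$, so
$$
\big|\mathbb E\,\Phi(u_{w^{(j)}})-\mathbb E\,\Phi(u_{w^{(\infty)}})\big|\le Aj^{-1/(2q)}.
$$
Choose $j=\lceil\|u\|^{-\alpha/8}\rceil$, and note that $w^{(\infty)}$ is distributed as $2\delta$. ∎

### 3.4. Equivalence of Gaussian averages and sums of squares

In Hilbert space, $\Phi(u)$ and $s(u)$ are always comparable. We now show that the same holds in $X$, up to the weak parameter. Write $L_d=(1+\log d)^{1/\kappa}$.

**Proposition 3.7.** *If $u$ has rank at most $d$, then*
$$
\Phi(u)+L_d\|u\|\asymp s(u)+L_d\|u\| .
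$$

*Proof.* Let $u\ne0$. We first modify the columns without changing $\Phi(u)$, $\|u\|$ or $s(u)$. Carathéodory's theorem, applied to the pairs $(x_i\otimes x_i,\|x_i\|^2)$, reduces the number of nonzero columns to some $r_0\le d^2+1$.

By homogeneity, assume that $s^2(u)=r_0$. Replace each nonzero $x_i$ by $n_i=\lceil\|x_i\|^2\rceil$ copies of $x_i/\sqrt{n_i}$. There are now $r\le2r_0$ columns, all of norm at most $1$, and $r/2\le s^2(u)\le r$. At least $r/4$ of them have norm at least $1/2$.

Let $J=\lfloor\log_2r\rfloor$, so that $J\le A(1+\log d)$. Put $u_0=u$, and obtain $u_{j+1}$ from $u_j$ by setting each column to zero independently with probability $1/2$. Define
$$\phi_j=\mathbb E\,\Phi(u_j),\qquad F_j=2^{j/2}\phi_j.$$
We need three estimates.

First, $u_{j+1}$ and $u_j-u_{j+1}$ have the same distribution, so
$$
\phi_{j+1}\le\phi_j\le2\phi_{j+1}.\tag{3.5}
$$

Second, for $j\le J$, the number of columns of $u_j$ with norm at least $1/2$ is binomial with mean at least $2^{J-j}/4$. By the Paley–Zygmund inequality, it is at least half of its mean with probability at least $1/20$. Hence (3.1) gives
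$$
\phi_j\ge A^{-1}2^{(J-j)/q}.\tag{3.6}
$$
Also $\phi_J\le r2^{-J}\le2$. Therefore $F_0=\Phi(u)$ and $F_J\asymp\sqrt r\asymp s(u)$.

Third, let $\delta_i$ indicate that the $i$th column survives in $u_j$. The map $v\mapsto v^2$ is $2$-Lipschitz on $[-1,1]$, so the symmetrization and contraction inequalities [9] give
$$
\begin{aligned}
\mathbb E\|u_j\|^2=\mathbb E\sup_{\|f\|\le1}\sum_i\delta_if(x_i)^2
&\le2^{-j}\|u\|^2+4\,\mathbb E\Big\|\sum_i\varepsilon_i\delta_ix_i\Big\|\\
&\le2^{-j}\|u\|^2+6\phi_j .
\end{aligned}\tag{3.7}
$$

Apply Lemma 3.6 to $u_j$ conditionally. By Hölder's inequality and (3.7),
$$
|F_{j+1}-F_j|\le A\,2^{j/2}\,(\mathbb E\|u_j\|)^\kappa\,\phi_j^{1-\kappa}\le A\big(\|u\|^\kappa F_j^{1-\kappa}+\phi_j^{-\kappa/2}F_j\big).
$$
Set $R=L_d\|u\|$. Then
$$\|u\|^\kappa F_j^{1-\kappa}=L_d^{-\kappa}R^\kappa F_j^{1-\kappa}\le\frac{F_j+R}{1+\log d}.$$
By (3.5), the ratio $(F_{j+1}+R)/(F_j+R)$ lies between $2^{-1/2}$ and $2^{1/2}$. Together with (3.6), this yields
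$$
\Big|\log\frac{F_{j+1}+R}{F_j+R}\Big|\le A\Big(\frac1{1+\log d}+2^{-\kappa(J-j)/(2q)}\Big).
$$
The sum of the right side over $0\le j<J$ is at most $A$. Thus $F_0+R\asymp F_J+R$, as claimed. ∎

### 3.5. Proof of Theorem 2.2 and Corollary 2.3

The error term in Proposition 3.7 can be absorbed once a few directions are removed.

**Lemma 3.8.** *There is $B=B(n,K,\alpha)$ with the following property. Let $v$ have rank at most $m^2+2$, and put $m'=\lceil B(1+\log m)^B\rceil$. There is an orthogonal projection $Q$ of rank at most $m'$, with range contained in $(\ker v)^\perp$, such that*
$$
s(v-vQ)\le A\,\Phi(v),\qquad\Phi(v)\le2\Phi(vQ)+A\,s(v-vQ).
$$

*Proof.* If $v$ has rank at most $m'$, take the projection onto $(\ker v)^\perp$. Otherwise, choose orthonormal vectors $y_1,\dots,y_{m'}\in(\ker v)^\perp$ successively, each maximizing $\|vy\|$ among the unit vectors of $(\ker v)^\perp$ orthogonal to the previous ones. Let $Q$ project onto their span.

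The norms $\|vy_j\|$ are nonincreasing, so (3.1) gives
$$
\|v-vQ\|\le\|vy_{m'}\|\le A\,(m')^{-1/q}\,\Phi(v).
$$
Let $A_0$ be the constant in Proposition 3.7. For $B$ large enough,
$$A_0L_{m^2+2}\|v-vQ\|\le\Phi(v)/2.$$
The proposition, applied to $v-vQ$, then gives
$$
s(v-vQ)\le A_0\Phi(v-vQ)+\tfrac12\Phi(v),\qquad\Phi(v-vQ)\le A_0\,s(v-vQ)+\tfrac12\Phi(v).
$$
It remains to use $\Phi(v-vQ)\le\Phi(v)\le\Phi(vQ)+\Phi(v-vQ)$. ∎

The next lemma is a variant of the standard reduction to few vectors [4]. It holds in any normed space.

**Lemma 3.9.** *Let $P$ be an orthogonal projection of rank at most $m$ on the domain of $u$. There is an operator $\tilde u$ with at most $m^2+2$ nonzero columns such that $s(\tilde u)=s(u)$ and $\Phi(uP)\le\Phi(\tilde u)$.*

*Proof.* Put $y_i=Pe_i$, so that $uPg=\sum_i\langle g,y_i\rangle x_i$. Let $f_g$ be a measurable choice of a norming functional for $uPg$ on the span of the $x_i$. The numbers $t_i=\mathbb E\big[\langle g,y_i\rangle f_g(x_i)\big]$ sum to $\Phi(uP)$.

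By Carathéodory's theorem, there are weights $w_i\ge0$, at most $m^2+2$ of them nonzero, such that
$$
\sum_iw_i\,y_i\otimes y_i=P,\qquad\sum_iw_i\|x_i\|^2=s^2(u),\qquad\sum_iw_it_i=\Phi(uP).
$$
The operator $Vy=(\sqrt{w_i}\langle y,y_i\rangle)_i$ satisfies $V^*V=P$, so $\|V\|\le1$. Therefore
$$\Phi(uP)=\mathbb Ef_g(u_wVg)\le\Phi(u_wV)\le\Phi(u_w),$$
and we take $\tilde u=u_w$. ∎

*Proof of Theorem 2.2.* Define
$$
\mathsf T(m)=\sup\frac{\Phi(uP)}{s(u)},\qquad\mathsf W(m)=\sup\frac{s(uP)}{s(u)},\qquad\mathsf C(m)=\sup\frac{s(uP)}{\Phi(u)}.
$$
The suprema are taken over all nonzero $u$, with any number of columns, and all orthogonal projections $P$ of rank at most $m$. Each of the three quantities is at most $2\sqrt m$, because $\Phi(uP)$ and $s(uP)$ are at most $\sqrt m\,\|u\|$.

Apply Lemma 3.8 to $v=uP$. The range of $Q$ lies in that of $P$, so $vQ=uQ$ and
$$s(uP)\le s(uQ)+A\,\Phi(uP).$$
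It follows that
$$
\mathsf C(m)\le\mathsf C(m')+A,\qquad\mathsf W(m)\le\mathsf W(m')+A\,\mathsf T(m).
$$
Next, apply Lemma 3.8 to the operator $\tilde u$ from Lemma 3.9. This gives
$$\Phi(uP)\le2\Phi(\tilde uQ)+A\big(s(\tilde u)+s(\tilde uQ)\big),$$
and hence
$$
\mathsf T(m)\le2\,\mathsf T(m')+A\big(1+\mathsf W(m')\big).
$$
Combining the recursions for $\mathsf T$ and $\mathsf W$, we obtain
$$1+\mathsf T(m)+\mathsf W(m)\le A\big(1+\mathsf T(m')+\mathsf W(m')\big).$$

Above a threshold depending only on $B$, two applications of $m\mapsto m'$ produce a number at most $\log m$. Starting from $d$, we therefore fall below the threshold in at most $2\log^*d$ steps. Consequently,
$$
\mathsf T(d)\le A^{1+\log^*d},\qquad\mathsf C(d)\le A(1+\log^*d).
$$
Every $u$ with values in $E$ equals $uP$ for an orthogonal projection $P$ of rank at most $d$. Theorem 3.2 completes the proof. ∎

*Proof of Corollary 2.3.* Let $Y\in\mathcal P(X)$, and fix $z\in X$. As $k\to\infty$, the right side of (2.1) converges almost surely to $\mathbb E\|\bar Y_1\|-\mathbb E\|\bar Y_1-z\|$. By the assumption of the corollary, this limit is at most $K\sigma(Y)/\sqrt n$. Taking the supremum over $z$ and rescaling shows that $X$ has property $\mathrm B(n,K,1)$. ∎

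### 3.6. Proof of Theorem 2.5

One direction is Remark 2.4(1). For the other, let $X$ be replicating and have property B. In this subsection, constants may also depend on $D$.

Let $E$ be one of the subspaces in the definition of a replicating space, and let $u:\ell_2^r\to E$ satisfy $\Phi(u)=1$. We will show that $s(u)\asymp1$. By density and Theorem 3.2, this suffices.

Take $m$ copies $U_1,\dots,U_m$, and let $G_1,\dots,G_m$ be independent copies of $ug$. Let $\mathbf u$ be the operator with the $rm$ columns $U_jx_i$, and let $\mathbf v$ be the random operator with the $m$ columns $U_jG_j$. Put
$$\Phi_m=\Phi(\mathbf u)=\mathbb E\Big\|\sum_jU_jG_j\Big\|.$$
The $G_j$ are symmetric, so (3.1) and (3.2), applied conditionally, give
$$
\Phi_m\ge A^{-1}m^{1/q},\qquad\mathbb E\,\Phi(\mathbf v)\asymp\Phi_m .
$$
Moreover, $s(\mathbf u)\asymp\sqrt m\,s(u)$ and $\mathbb E\,s(\mathbf v)\asymp\sqrt m$, by the equivalence of Gaussian moments.

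We next show that both operators have small norms. Let $b$ be a unit vector in $\ell_2^m$, and let $\theta>0$. The coordinates of $b$ with modulus greater than $\theta$ have total modulus at most $1/\theta$. Using unconditionality for the remaining coordinates, we get
$$
\|\mathbf v\|\le D\theta\,\Big\|\sum_jU_jG_j\Big\|+D\theta^{-1}\max_j\|G_j\| .
$$
For every functional $f$, we have $\sum_{i,j}f(U_jx_i)^2=\mathbb E\sum_jf(U_jG_j)^2$. Taking $\theta=m^{-1/(2q)}$ and using Gaussian concentration, we conclude that
$$
\|\mathbf u\|\le\mathbb E^{1/2}\|\mathbf v\|^2\le A\Big(\theta\,\Phi_m+\theta^{-1}\sqrt{1+\log m}\Big)\le A\,m^{-1/(2q)}\sqrt{1+\log m}\;\Phi_m .
$$

Thus $L_{rm}\|\mathbf u\|$ and $L_{rm}\mathbb E\|\mathbf v\|$ are both $o(\Phi_m)$ as $m\to\infty$. For large $m$, Proposition 3.7 applied to $\mathbf u$ gives $\Phi_m\asymp\sqrt m\,s(u)$. Applied to $\mathbf v$ and averaged, it gives $\Phi_m\asymp\sqrt m$. Hence $s(u)\asymp1$. ∎

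## 4. Lower bounds for the median of means

In this section we prove Theorem 2.6. Constants now depend only on $p$.

### 4.1. The distribution

Let $\xi\in\mathbb R^d$ have independent coordinates distributed as $\gamma_1$. Let $I$ be an independent Bernoulli variable with parameter $\theta\in(0,1]$, and set
$$
Y=\theta^{-1/2}d^{-1/p}\,I\,\xi .
$$
This vector is centered, and its covariance matrix is $d^{-2/p}$ times the identity. Hence $\sigma(Y)=d^{-1/\max(p,2)}$.

For $p<2$, the inequality $\|x\|_p\le d^{1/p-1/2}\|x\|_2$ gives $S(Y)\le1$. For $p>2$, the type 2 inequality in $\ell_p$ gives $S(Y)\le C_p\,\mathbb E^{1/2}\|Y\|_p^2\le C_p'$. Dividing $Y$ by a constant at the end of the proof ensures that $S(Y)\le1$.

Let $J_l$ be the number of observations in block $l$ with $I=1$. The $J_l$ are independent and binomial with parameters $n$ and $\theta$. Given $J_l=j$, the coordinates of $n\sqrt\theta\,d^{1/p}\,\bar Y_l$ are independent copies of $\gamma_j$.

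In (2.1), take the vector $z$ whose coordinates all equal $c/(n\sqrt\theta\,d^{1/p})$. The law of large numbers over the coordinates gives
$$
\|\widehat\mu_N\|_p\ge\frac1{n\sqrt\theta}\Big(\frac1k\sum_{l=1}^k\psi_{J_l}(c)-o_{\mathbb P}(1)\Big)\quad\text{as }d\to\infty.\tag{4.1}
$$
Here $\psi_j$ is the function from Lemma 3.3, and $\psi_0(c)=-|c|$. Note that $|\psi_j(c)|\le|c|$ for every $j$. We always take $c$ to have the sign of $p-2$.

### 4.2. Proof of Theorem 2.6

*Few blocks: $k\le t/4$.* Take $\theta=k/(tn)$, and fix $c$ with $\psi_1(c)>0$. Then
$$\mathbb P(J_l=1)\ge n\theta(1-n\theta)\ge\frac k{2t}.$$
Since $\log(2x)\le x-1$ for $x\ge4$, all the $J_l$ equal $1$ with probability at least
$$\Big(\frac k{2t}\Big)^k\ge e^{k-t}\ge e^{1-t}.$$
For large $d$, inequality (4.1) shows that, with probability at least $e^{-t}$,
$$
\|\widehat\mu_N\|_p\ge\frac{\psi_1(c)}2\sqrt{\frac t{nk}}\ge\frac{\psi_1(c)}2\sqrt{\frac tN}.
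$$

*Many blocks: $k>t/4$.* Put $h=|\psi_1'(0)|$, and fix an integer $\lambda\ge2/h$. Let $j_0=\lceil4\lambda e^{2\lambda}\rceil$. By Lemma 3.3, we can fix $c\ne0$ so small that
$$
\psi_j(c)>0\quad(1\le j\le j_0),\qquad\psi_1(c)\ge\tfrac34h|c| .
$$

If $n\le2\lambda$, take $\theta=1$. Then $J_l=n\le j_0$, so
$$\mathbb E\,\psi_{J_l}(c)\ge\min_{1\le j\le j_0}\psi_j(c)>0.$$

If $n>2\lambda$, take $\theta=\lambda/n$, and write $p_0=\mathbb P(J_l=0)$. Then
$$
p_0\ge e^{-2\lambda},\qquad\mathbb P(J_l=1)\ge\lambda p_0,\qquad\mathbb P(J_l>j_0)\le\lambda/j_0\le p_0/4 .
$$
Consequently,
$$
\mathbb E\,\psi_{J_l}(c)\ge|c|\,p_0\Big(\tfrac34\lambda h-1-\tfrac14\Big)\ge\tfrac14|c|\,e^{-2\lambda}.
$$

In both cases the expectation is bounded below by a positive constant depending only on $p$, and $n\theta\le2\lambda$. Choose $t_p\ge1$ large enough. Since $k>t_p/4$, Chebyshev's inequality shows that the average in (4.1) exceeds half of its expectation with probability at least $3/4$. For large $d$, we obtain
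$$
\|\widehat\mu_N\|_p\ge\frac{c_p}{\sqrt n}\ge\frac{c_p}2\sqrt{\frac{\max(k,t)}N}
$$
with probability at least $1/2\ge e^{-t}$. There are only finitely many values of $k$, so one threshold for $d$ works for all of them. ∎

**Remark 4.1.** The obstruction comes from the norm and persists for the distributions studied in [13]. Add to $Y$ an independent vector $\delta d^{-1/p}g$, where $g$ is standard Gaussian. This changes the right side of (2.1) by at most $C_p\delta/\sqrt n+o_{\mathbb P}(1)$, so the lower bound survives when $\delta=\delta(p)$ is small. The resulting distribution belongs to the signal-plus-noise class $\mathcal P_3$ of [13], with parameters depending only on $p$. The Euclidean geometric MOM therefore satisfies (1.2) for the same distribution.

Since (2.1) holds in any ambient space, Theorem 2.6 also applies to finite-dimensional spaces containing $\ell_p^d$ isometrically. These include the $d\times d$ matrices with the Schatten $p$-norm and, through $\ell_1^d$, the space $\ell_\infty^{2^d}$.
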